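\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\epsgen}{\epsilon_{\mathrm{g}}}
\newcommand{\epspr}{\epsilon_{\mathrm{p}}}
\newcommand{\deltapr}{\delta_{\mathrm{p}}}
\newcommand{\GAP}{\mathcal{GAP}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\hu}{\hat{u}}
\newcommand{\tu}{\tilde{u}}

\title{A Global Sensitivity Approach to Differentially Private\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilad-Bachrach and Gonen proposed to make PCA differentially private by
perturbing the output of a black-box solver, and analyzed this method using
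\emph{smooth sensitivity}. We obtain their privacy and sample complexity
guarantees by a simpler argument. The leading eigenvector, multiplied by the
eigengap, has constant \emph{global sensitivity} up to sign. Adding standard
noise to this product and normalizing is therefore private, and it amounts to
output perturbation with noise inversely proportional to the gap.

One proof covers both pure and approximate privacy. The only change to the
algorithm is the choice of noise, and we show that the stated guarantees require
a change. In the pure case the dependence on the dimension improves from
$d^{3/2}$ to $d$. We also remove a large-sample condition that is used in the
original proof but does not appear in the theorem.
\end{abstract}

\section{Introduction}
\emph{Differential privacy} limits the influence that one record may have on the
distribution of an algorithm's output (\cite{DMNS,DR}). The basic way to achieve
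it is to add noise proportional to the global sensitivity, which is the largest
change in the output that one record can cause.

\emph{Principal component analysis} (PCA) seems to resist this recipe. When the
two leading eigenvalues are nearly tied, one record can turn the leading
eigenvector by a right angle (\cite{CSS}). The eigenvector is stable when the
eigengap is large, but the gap depends on the data, so a noise level computed
from it may itself leak information. Gilad-Bachrach and Gonen \cite{GG} dealt
with this leak through the smooth sensitivity framework of \cite{NRS}.

Our main observation is that the last step of their algorithm, normalization,
already deals with it. If $\hu$ is the eigenvector, $g>0$ is the gap and $Z$ is
a noise vector, then
\[
\hu+Z/g \qquad\text{and}\qquad g\hu+Z
\]
have the same direction. In the second expression the noise does not depend on
the data, and a few lines show that $g\hu$ has global sensitivity at most $3$,
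up to sign. The basic recipe therefore applies. The same few lines also give the
generalization bound needed for accuracy.

\subsection{Problem Definition}
We work in the setting of the main theorems of \cite{GG}, which concern the
leading component. Fix $d\ge2$ and a distribution $\cD$ on the unit ball of
$\reals^d$. Write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of
a symmetric matrix $A$, and $\|A\|$ for its operator norm. The \emph{gap} of $A$
is $\lambda_1(A)-\lambda_2(A)$. Set
\[
C=\bE_{x\sim\cD}[xx^\top],\qquad \lambda=\lambda_1(C)\le1,\qquad
\gamma=\GAP(\cD)=\lambda_1(C)-\lambda_2(C).
\]
The risk of a unit vector $w$ is $F(w)=-w^\top Cw$. An algorithm $\cA$ maps a
sample $S=(x_1,\ldots,x_n)$ to a unit vector. For
$\epsgen,\epspr,\deltapr\in(0,1)$ we ask for two properties.

\medskip\noindent\textbf{$\epsgen$-accuracy:} if $S\sim\cD^n$, then
$F(\cA(S))\le\min_{\|w\|=1}F(w)+\epsgen$ with constant
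probability.\footnote{We obtain probability $0.7$. Any fixed probability below
$1$ follows by changing the constants in the proof.}

\medskip\noindent\textbf{$(\epspr,\deltapr)$-differential privacy:} call two
samples in the unit ball \emph{neighbors} if they differ by the addition,
removal or replacement of one point. For all neighbors $S,S'$ and all measurable
sets $T$,
\[
\Pr[\cA(S)\in T]\le e^{\epspr}\Pr[\cA(S')\in T]+\deltapr .
\]
Pure, or $\epspr$-differential, privacy is the same condition with $\deltapr=0$.

\medskip\noindent The \emph{sample complexity} of a private algorithm is the
number of points it needs in order to be $\epsgen$-accurate.

\section{Algorithms and Main Result}
As in \cite{GG}, the data are accessed through a single call to a PCA solver,
which returns a leading eigenvector and the eigengap. It is convenient to work
with $H=\sum_{i=1}^n x_ix_i^\top$, whose gap $g$ is $n$ times that of the
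empirical covariance matrix. The solver may break ties and choose signs in any
way. The random sign in Algorithm~\ref{alg}, which hides the solver's choice, is
due to \cite{GG}.

\begin{algorithm}[ht]
\caption{Output perturbation with noise inversely proportional to the gap}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\epspr,\deltapr\in(0,1)$,
  $\texttt{PURE}\in\{\texttt{TRUE},\texttt{FALSE}\}$
\STATE \textbf{Oracle:} a leading unit eigenvector $\hu$ of $H$, and
  $g=\lambda_1(H)-\lambda_2(H)$
\STATE Draw $\sigma\in\{-1,1\}$ uniformly
\IF{$\texttt{PURE}=\texttt{TRUE}$}
\STATE Draw $Z\in\reals^d$ with density proportional to $\exp(-\epspr\|z\|/3)$
\ELSE
\STATE Draw $Z\sim N(0,s^2I_d)$, where $s=3\sqrt{2\ln(2/\deltapr)}/\epspr$
\ENDIF
\STATE Return $\tu=(\sigma g\hu+Z)/\|\sigma g\hu+Z\|$
\end{algorithmic}
\end{algorithm}

In the pure case, $Z$ is a uniform direction times a Gamma variable with shape
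$d$ and scale $3/\epspr$. Hence $\bE\|Z\|\le r$, where
\begin{equation}\label{eq:r}
r=\frac{3\sqrt{2d\ln(2/\deltapr)}}{\epspr}\quad\text{(approximate case)},
\qquad r=\frac{3d}{\epspr}\quad\text{(pure case)}.
\end{equation}

\begin{theorem}[Main theorem: approximate case]\label{thm:approx}
With $\texttt{PURE}=\texttt{FALSE}$, Algorithm~\ref{alg} satisfies
$(\epspr,\deltapr)$-differential privacy. For every $\cD$ with $\GAP(\cD)>0$,
its sample complexity is
\[
O\left(\frac{\sqrt{d\ln(2/\deltapr)}\,\ln(2d)}{\GAP(\cD)\,\epspr\,\epsgen}\right).
\]
\end{theorem}

\begin{theorem}[Main theorem: pure case]\label{thm:pure}
With $\texttt{PURE}=\texttt{TRUE}$, Algorithm~\ref{alg} satisfies
$\epspr$-differential privacy. For every $\cD$ with $\GAP(\cD)>0$, its sample
complexity is
\[
O\left(\frac{d\,\ln(2d)}{\GAP(\cD)\,\epspr\,\epsgen}\right).
\]
\end{theorem}

These are the guarantees of \cite[Theorems 1 and 2]{GG}, with explicit
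logarithms and with $d$ in place of $d^{3/2}$ in the pure case. Both algorithms
return the direction of $\sigma\hu+E$. Here $E=Z/g$ (for $g>0$), whereas in
\cite{GG} it is a Gaussian or Cauchy vector scaled by a smooth sensitivity bound.

\begin{remark}[The noise has to change]
The noise in \cite[Corollaries 1 and 2]{GG} is proportional to
$U=\max_{k\le n}e^{-\beta k}A^{(k)}$. Here $0<\beta\le1/(4d)$, and $A^{(k)}$ is
a multiple of $1/(g-k)$ for $k<g$ and equals $\sqrt2$ or $2$ for $k\ge g$. Let
$\cD$ be the point mass at $e_1$, so that $\gamma=1$ and $g=n$. For $n\le d$,
the term $k=n$ gives $U\ge\sqrt2e^{-1/4}>1$. The Gaussian noise then has
variance at least $1$ per coordinate, so $\bE\langle\tu,e_1\rangle^2=O(1/d)$.
Thus for large $d$ that noise needs more than $d$ points to reach
$\epsgen=1/2$, rather than $\tilde O(\sqrt d)$. (A term linear in $d$ does
appear in \cite[Lemma 4]{GG}.)

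In addition, both the pure and the approximate formula need a cap on $A^{(k)}$
in order to be private. In the same example $U\to0$ as $n\to\infty$, while for
each $n$, appending the point $\tau e_1$ makes $U\to\infty$ as $\tau\to0$.
\end{remark}

\section{Related Work}
The closest work is \cite{GG}. Its proof bounds the local sensitivity through
the theory of strict saddle problems, builds a smooth upper bound on it, invokes
the admissible noise distributions of \cite{NRS}, estimates the smooth bound
separately for each notion of privacy, and imports a fast generalization bound.
Our proof replaces these steps by Lemmas~\ref{lem:lip} and~\ref{lem:error} and
the standard additive mechanisms. The proof in \cite{GG} also uses
$n=\Omega(\log(d)/\gamma^2)$, in its Lemma~3, which the stated sample
complexities do not imply. Our Lemma~\ref{lem:gap} is needed only for the
remaining sample sizes.

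Other methods also exploit a large gap. Dwork, Talwar, Thakurta and Zhang
\cite{DTTZ} estimate the gap privately and then perturb the leading subspace,
following the \emph{propose-test-release} approach of \cite{DL}. Khayatian,
Vullikanti and Konar \cite{KVK} develop this approach for the leading
eigenvector of a graph, and observe that the smooth bound is close to the global
one in their setting. Testing requires an additional mechanism, a composition
argument and a failure event, and these analyses give approximate privacy. Asi
and Duchi \cite{AD} obtain an efficient, purely private PCA algorithm with
near-optimal rates by approximating the \emph{inverse sensitivity mechanism}, so
we do not claim the linear dependence on $d$ as new. Our argument needs neither
of these frameworks.

\emph{Input perturbation} (\cite{BDMN,DTTZ}) and the \emph{exponential
mechanism} (\cite{CSS,KT}) apply even without a gap. They use the whole
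covariance matrix, however, and so do not give guarantees for post-processing
the output of a solver.

The ingredients of Lemma~\ref{lem:lip} are classical. Its first step is the
variational proof of a Davis--Kahan bound (\cite{DK}; compare the curvature
lemma of \cite{VL}). That one record moves $\hu$ by $O(1/g)$ and $g$ by $O(1)$
is used in both \cite{DTTZ} and \cite{GG}. We are not aware of earlier work that
combines these facts by releasing the product $g\hu$. Lower bounds on eigenvalue
gaps are known for random matrix models built from independent entries
(\cite{NTV,CLOS}). Lemma~\ref{lem:gap} treats only the top gap, but allows any
distribution on the ball.

\section{Analysis}
We first bound the sensitivity of $g\hu$, then deduce privacy, and finally prove
accuracy. We use Weyl's inequality, $|\lambda_j(A)-\lambda_j(A')|\le\|A-A'\|$,
throughout. For a symmetric matrix $A$, let
\[
\ell_A(w)=w^\top(\lambda_1(A)I-A)\,w\ \ge 0 .
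\]
The excess risk $F(w)-\min F$ of a unit vector $w$ is $\ell_C(w)$.

\subsection{Global Sensitivity up to Sign}
\begin{lemma}\label{lem:lip}
Let $A,A'$ be symmetric matrices with gaps $g,g'$ and leading unit eigenvectors
$u,u'$, with signs chosen so that $\langle u,u'\rangle\ge0$. Then
\[
\|gu-g'u'\|\le3\|A-A'\| \qquad\text{and}\qquad g\,\ell_A(u')\le4\|A-A'\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\rho=\|A-A'\|$, and let $\theta\in[0,\pi/2]$ be the angle between $u$ and
$u'$. Expanding $u'$ in an eigenbasis of $A$ gives $\ell_A(u')\ge g\sin^2\theta$,
and likewise $\ell_{A'}(u)\ge g'\sin^2\theta$. Since
$\|u-u'\|\,\|u+u'\|=2\sin\theta$,
\[
(g+g')\sin^2\theta\le\ell_A(u')+\ell_{A'}(u)
=(u-u')^\top(A-A')(u+u')\le2\rho\sin\theta .
\]
Hence $(g+g')\sin\theta\le2\rho$, and
$g\,\ell_A(u')\le2\rho g\sin\theta\le4\rho^2$. Also $|g-g'|\le2\rho$ by Weyl's
inequality, and $1-\cos\theta\le\sin^2\theta$. Therefore
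\[
\|gu-g'u'\|^2=(g-g')^2+2gg'(1-\cos\theta)
\le4\rho^2+\tfrac12(g+g')^2\sin^2\theta\le6\rho^2 . \qedhere
\]
\end{proof}

\subsection{Privacy of PCA}
The two noise distributions in Algorithm~\ref{alg} are the standard ones for
$\ell_2$-sensitivity $3$. That is, whenever $\|a-a'\|\le3$ and
$T\subseteq\reals^d$ is measurable,
\begin{equation}\label{eq:mech}
\Pr[a+Z\in T]\le e^{\epspr}\Pr[a'+Z\in T]+\deltapr ,
\end{equation}
with $\deltapr=0$ in the pure case. For Gaussian noise this is
\cite[Theorem A.1]{DR}, which requires $\epspr\in(0,1)$ and
$s>3\sqrt{2\ln(1.25/\deltapr)}/\epspr$. For the pure noise (\cite{DMNS,CMS}),
the triangle inequality bounds the ratio of the two densities by
$\exp(\epspr\|a-a'\|/3)\le e^{\epspr}$.

\begin{corollary}[Pure and approximate differential privacy]\label{cor:dp}
Algorithm~\ref{alg} has the privacy guarantees stated in
Theorems~\ref{thm:approx} and~\ref{thm:pure}.
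\end{corollary}
\begin{proof}
For neighboring samples, $H-H'=xx^\top-yy^\top$ with $x,y$ in the unit ball
(possibly zero), so $\|H-H'\|\le1$. Since $\sigma$ is uniform, negating the
oracle's eigenvector does not change the law of the output. We may thus assume
$\langle\hu,\hu'\rangle\ge0$, and Lemma~\ref{lem:lip} gives
$\|g\hu-g'\hu'\|\le3$. Apply \eqref{eq:mech} to $a=\sigma g\hu$ and
$a'=\sigma g'\hu'$ for each value of $\sigma$, and average. This shows that
$\sigma g\hu+Z$ is private, and hence so is its direction.
\end{proof}

\subsection{Accuracy under the Eigengap Assumption}
From now on $\gamma>0$ and $S\sim\cD^n$. Let $\Delta=\|H/n-C\|$ and
$\eta=\bE\Delta$.

\begin{lemma}\label{lem:error}
If $g>0$, then
\[
\sqrt{\ell_C(\tu)}\le\frac{2\Delta}{\sqrt\gamma}+\frac{2\sqrt\lambda\,\|Z\|}{g}.
\]
\end{lemma}
\begin{proof}
Since $0\preceq\lambda I-C\preceq\lambda I$, the function $\sqrt{\ell_C}$ is a
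seminorm bounded by $\sqrt\lambda\,\|\cdot\|$. Lemma~\ref{lem:lip}, applied to
$C$ and $H/n$, gives $\sqrt{\ell_C(\sigma\hu)}\le2\Delta/\sqrt\gamma$. As $\tu$
is the unit vector nearest to $\sigma\hu+Z/g$, we have
$\|\tu-\sigma\hu\|\le2\|Z\|/g$. The triangle inequality completes the proof.
\end{proof}

This already settles the range of $n$ treated in \cite{GG}. Indeed,
$\eta^2\le\bE\|H/n-C\|_F^2\le1/n$, so by Markov's inequality
$\Delta\le10/\sqrt n$ and $\|Z\|\le10r$ with probability at least $0.8$. If
$n\ge1600/\gamma^2$, then on this event $g\ge n(\gamma-2\Delta)\ge n\gamma/2$, and
\[
\sqrt{\ell_C(\tu)}\le\frac{20}{\sqrt{n\gamma}}+\frac{40r}{n\gamma}.
\]

For smaller $n$, the sampling error may exceed $\gamma$. We show that the
fluctuations of the sample then create a gap of their own. We use the standard
fact that a random walk travels a distance of order at least $\sqrt m$ in $m$
steps: for bounded i.i.d.\ complex variables $z_1,\ldots,z_m$ with sum $W$,
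\begin{equation}\label{eq:walk}
\bE|W|\ge\tfrac15\sqrt m\;\bE|z_1| .
\end{equation}
To verify it, recall Khintchine's inequality: for complex $a_j$ and independent
uniform signs $s_j$, we have
$\bE|\sum_j s_ja_j|\ge(\frac12\sum_j|a_j|^2)^{1/2}$ (see \cite{LO}), which is
at least $\sum_j|a_j|/\sqrt{2m}$. With independent copies $z'_j$, symmetry gives
\[
2\,\bE|W|\ge\bE\Big|\sum_j s_j(z_j-z_j')\Big|\ge\sqrt{m/2}\;\bE|z_1-z_1'|
\ge\sqrt{m/2}\,\big(\bE|z_1|-|\bE z_1|\big).
\]
Together with $\bE|W|\ge m|\bE z_1|$, this yields \eqref{eq:walk}.

\begin{lemma}\label{lem:gap}
For all $n\ge1$ and $t\ge1$, we have
$\Pr[g\le t]\le505\,t\,(\gamma+\eta)/\lambda^2$.
\end{lemma}
\begin{proof}
We compare two estimates of how much the leading eigenvalue grows when points
are added. Draw $m=\lceil100t^2/\lambda^2\rceil$ fresh points $y_j\sim\cD$, and
let $B=\sum_jy_jy_j^\top$ and $X=\lambda_1(H+B)-\lambda_1(H)$.

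The matrix $H+B$ is $(n+m)/n$ times the average of its $n$-point subsums, each
of which is distributed as $H$. Since $\lambda_1$ is convex,
$\bE\lambda_1(H+B)\le\frac{n+m}{n}\bE\lambda_1(H)$. Thus
\begin{equation}\label{eq:upper}
\bE X\le m\,\bE\lambda_1(H/n)\le m(\lambda+\eta).
\end{equation}

For a lower bound, condition on $S$. Let $u,v$ be orthonormal eigenvectors for
$\lambda_1(H),\lambda_2(H)$, and put $\xi=\gamma+2\Delta$. Both $u^\top Cu$ and
$v^\top Cv$ are at least $\lambda_2(H/n)-\Delta\ge\lambda-\xi$. Since
$X\ge u^\top Bu$, we always have $\bE[X\mid S]\ge m(\lambda-\xi)$.

If $g\le t$ we can do better, because $X\ge w^\top Bw-t$ for every
$w=u\cos\phi+v\sin\phi$. Put
$z_j=(\langle u,y_j\rangle+i\langle v,y_j\rangle)^2$, so that
$\langle w,y_j\rangle^2=\frac12\big(|z_j|+\mathrm{Re}(e^{-2i\phi}z_j)\big)$.
Maximizing over $\phi$ gives
\[
X\ge\frac12\sum_j|z_j|+\frac12\Big|\sum_jz_j\Big|-t .
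\]
Given $S$, the $z_j$ are i.i.d., and the mean of $|z_j|$ is
$u^\top Cu+v^\top Cv\ge2(\lambda-\xi)$. By \eqref{eq:walk} and
$\sqrt m\,\lambda/5\ge2t$,
\[
\bE[X\mid S]\ge\big(m+\sqrt m/5\big)(\lambda-\xi)-t\ge m(\lambda-2\xi)+t .
\]
Averaging over $S$, we get
$\bE X\ge m(\lambda-2\gamma-4\eta)+t\Pr[g\le t]$. Comparison with
\eqref{eq:upper} gives $t\Pr[g\le t]\le5m(\gamma+\eta)$, and
$m\le101t^2/\lambda^2$.
\end{proof}

It remains to bound $\eta$ in terms of $\lambda$. Let $L=\ln(2d)$. The matrix
Bernstein inequality (\cite[Theorem 1.6.2]{Tropp}) states that independent,
centered, symmetric $d\times d$ matrices $M_i$ with $\|M_i\|\le1$ satisfy
$\bE\|\sum_iM_i\|\le(2L\|\sum_i\bE M_i^2\|)^{1/2}+L/3$. For
$M_i=x_ix_i^\top-C$ we have $\|M_i\|\le1$ and $\bE M_i^2\preceq C$. Hence
\begin{equation}\label{eq:bern}
\eta\le2\sqrt{\lambda L/n}\qquad\text{whenever } n\lambda\ge L .
\end{equation}

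\begin{proof}[Proof of Theorems~\ref{thm:approx} and~\ref{thm:pure}]
Privacy is Corollary~\ref{cor:dp}. By \eqref{eq:r}, it suffices to prove accuracy
for $n\ge KrL/(\gamma\epsgen)$, where $K$ is a large absolute constant. If
$\lambda\le\epsgen$, every unit vector is accurate, so assume $\lambda>\epsgen$.
Since $r,L\ge1$ and $n\lambda\ge n\gamma\ge L$, inequality \eqref{eq:bern} gives
\begin{equation}\label{eq:eta}
\frac{\eta^2}{\gamma}\le\frac{4\lambda\epsgen}{Kr}.
\end{equation}
By Markov's inequality, $\Delta\le10\eta$ and $\|Z\|\le10r$ with probability at
least $0.8$. Set $t=40r\lambda/\epsgen\ge1$ and consider two cases.
\begin{itemize}
\item If $\gamma\ge40\eta$, then $\Delta\le10\eta$ implies
$g\ge n(\gamma-2\Delta)\ge n\gamma/2>t$.
\item If $\gamma<40\eta$, then $\gamma+\eta\le41\eta\le1640\,\eta^2/\gamma$.
Lemma~\ref{lem:gap} and \eqref{eq:eta} give
$\Pr[g\le t]=O\big(t\eta^2/(\gamma\lambda^2)\big)=O(1/K)$, which is at most
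$0.1$ for large $K$.
\end{itemize}
In either case, $\Delta\le10\eta$, $\|Z\|\le10r$ and $g>t$ hold together with
probability at least $0.7$. On this event, Lemma~\ref{lem:error} and
\eqref{eq:eta} yield
\[
\sqrt{\ell_C(\tu)}\le\frac{20\eta}{\sqrt\gamma}+\frac{20r\sqrt\lambda}{t}
\le40\sqrt{\frac{\epsgen}{K}}+\frac{\epsgen}{2\sqrt\lambda}\le\sqrt{\epsgen}.
\qedhere
\]
\end{proof}

\section{Discussion}
For the leading principal component, noise inversely proportional to the
eigengap is private without any smoothing or testing, provided that only the
direction of the noisy vector is published. The mechanism keeps the advantage of
\cite{GG}: it runs any solver once and then performs $O(d)$ operations.

The privacy proof uses only that neighboring inputs give symmetric matrices at
operator distance at most $1$. It therefore applies unchanged to adjacency
matrices of graphs that differ in one edge. It also tolerates an inexact solver.
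If $g\hu$ is computed, up to sign, within distance $\alpha$ on every input, it
suffices to replace $3$ by $3+2\alpha$ in the noise. It would be interesting to
find other problems with scale-invariant outputs in which the solution,
multiplied by a measure of its stability, has small global sensitivity.

\end{document}
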